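\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hb}{\hat\beta}

\title{The Max $K$-Armed Bandit with Unknown Tails:\\ The Sharp PAC Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PAC Max $K$-Armed Bandit problem, an agent samples from several arms and must stop with a reward that is $\epsilon$-close to the best possible one, with probability $1-\delta$. The existing PAC theory supplies the agent with a lower bound on the tails of the rewards. We remove this input. Each arm may have any distribution in the Weibull domain of attraction, with its own unknown maximum, tail exponent $\beta_k$ and slowly varying factor. We give one algorithm that is correct on every such instance for all sufficiently small $\epsilon$, and a lower bound that matches its leading constant to any prescribed precision. If arm $k$ has tail function $G_k$ and gap $\Delta_k$, its optimal cost is $\kappa(\beta_k)\ln(1/\delta)/G_k(\epsilon+\Delta_k)$, where $\kappa(\beta)=\sin(\pi\beta)/(\pi(1-\beta))$ for $\beta<2$. For $\beta\ge2$ every positive constant is achievable, but zero is not. A double logarithm of $\Delta_k/\epsilon$ is added to $\ln(1/\delta)$ in the upper bound, and we show that it cannot be removed.
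\end{abstract}

\section{Introduction}
In the Max $K$-Armed Bandit problem an agent draws rewards from a set $K$ of arms and keeps only the largest one. The arms may be randomized solvers, starting regions of a random search, or suppliers of items. In the PAC formulation the agent must also decide when to stop. With probability $1-\delta$, its best reward should then be within $\epsilon$ of the largest value that any arm can produce.

The problem was introduced by Cicirello and Smith \cite{CS}, and Streeter and Smith \cite{SS} treated arms with generalized extreme value distributions. Most later work concerns regret over a given horizon, under Pareto-type or tail dominance conditions \cite{CV,Achab,Bhatt,Baudry}. Without conditions, vanishing regret is impossible \cite{Nishihara}. These results give no rule for stopping near the maximum. David and Shimkin \cite{DS15,DS16} obtained such a rule by assuming a \emph{known} lower bound, such as $Ax^\beta$, on the probability that an arm falls within $x$ of its maximum. For concave tail bounds, their upper and lower bounds agree up to a logarithmic factor. Their cost is set by the supplied bound, and not by the true tails. A cautious exponent costs a power of $1/\epsilon$, and an optimistic one invalidates the stated guarantee. Relaxing this assumption is posed as an open direction in \cite{DS15}.

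We solve the problem in the standard extreme value model for bounded rewards, where the tails are regularly varying and nothing quantitative is known about them. Let
\begin{equation}\label{eq:kappa}
\kappa(\beta)=\frac{\sin(\pi\beta)}{\pi(1-\beta)}\quad(0<\beta<2,\ \beta\ne1),\qquad \kappa(1)=1,\qquad \kappa(\beta)=0\quad(\beta\ge2).
\end{equation}
This function is continuous, with values in $[0,1]$. Let arm $k$ have tail function $G_k$, exponent $\beta_k$ and gap $\Delta_k$. We show that an algorithm which is correct without knowing the tails needs at least
\[
\ln(1/\delta)\sum_{k\in K}\frac{\kappa(\beta_k)}{G_k(\epsilon+\Delta_k)}
\]
samples on every instance, once $\epsilon$ is small. We then give an algorithm whose constants are arbitrarily close to $\kappa(\beta_k)$, for all exponents at once. No second-order condition on the tails is needed, and $\epsilon$ and $\delta$ may tend to zero at unrelated rates. For a single arm, about $\ln(1/\delta)/G(\epsilon)$ samples is the fixed budget that an agent would choose if it knew $G$ exactly. Since $\kappa\le1$, an agent that does not know $G$ does as well to first order, and does strictly better unless $\beta=1$.

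Several ingredients come from statistics. Fixed-sample inference on an endpoint under regular variation goes back at least to de Haan \cite{deHaan} and Hall \cite{Hall}, and the change of behavior at $\beta=2$ is classical in that literature. For its use in random search see \cite{Dorea,Carvalho}. Validity as the target width tends to zero is the criterion of Chow and Robbins \cite{CR}, which Koike \cite{Koike} applied to location-scale families with bounded support. The number $1/\kappa(\beta)=\Gamma(\beta)\Gamma(2-\beta)$ is the Kullback--Leibler limit of the R\'enyi coefficients computed by Hayashi \cite{Hayashi} for shifts of a known smooth density. Our contribution is to show that it governs the sequential, multi-armed problem with unknown distributions, which need not have densities. General optimality theorems for sequential testing and identification \cite{ARR,Degenne} do not give this result. They require correctness on the whole model at a fixed $\epsilon$, which is impossible here.

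Section \ref{sec:model} defines the model. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:alg} presents and analyzes the algorithm. Section \ref{sec:comp} compares the results with the known-bound and unified-arm models, and Section \ref{sec:conc} concludes. The remaining proofs are in the appendices.

\section{Model Definition}\label{sec:model}
The set of arms $K$ is finite. Arm $k$ produces i.i.d.\ rewards $X_k$ with a finite essential supremum $\mu_k^*$. We write
\[
\mu^*=\max_k\mu_k^*,\qquad \Delta_k=\mu^*-\mu_k^*,\qquad D_k=\epsilon+\Delta_k,\qquad G_k(x)=P(X_k>\mu_k^*-x).
\]
An algorithm samples arms adaptively, stops after $T$ samples, of which $T_k$ are from arm $k$, and returns the largest observed reward $V$. It is \emph{$(\epsilon,\delta)$-correct} on an instance if $T<\infty$ almost surely and $P(V>\mu^*-\epsilon)\ge1-\delta$. Throughout, $\delta\in(0,1/2]$ and $L=\ln(1/\delta)$.

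\begin{assumption}\label{as:rv}
For every $k\in K$ there is an unknown $\beta_k\in(0,\infty)$ such that $G_k(\lambda x)/G_k(x)\to\lambda^{\beta_k}$ as $x\downarrow0$, for every $\lambda>0$.
\end{assumption}
This is exactly the Weibull max-domain of attraction \cite[Theorem 1.2.1]{HF}. It contains the uniform, beta and reverse Weibull laws, and it allows atoms below the maximum.

We drop the index $k$ when a single arm is discussed, write $\mu$ for its maximum, and put $\gamma=1/\beta$. The rewards can be represented as $X=\mu-Q(U)$, where $U$ is uniform on $(0,1)$ and the quantile function $Q$ is positive and nondecreasing. Then
\begin{equation}\label{eq:inv}
u<G(x)\ \Rightarrow\ Q(u)<x,\qquad\qquad u>G(x)\ \Rightarrow\ Q(u)\ge x .
\end{equation}
Assumption \ref{as:rv} is equivalent to $Q(\lambda u)/Q(u)\to\lambda^\gamma$ as $u\downarrow 0$ \cite[Corollary 1.2.10]{HF}. By monotonicity, this is equivalent to
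\[
\omega_Q(v):=\sup\left\{\left|\frac{Q(\lambda u)}{Q(u)}-\lambda^\gamma\right|:\ 0<u\le v,\ 0<\lambda\le1\right\}\longrightarrow0\qquad(v\downarrow0).
\]

No algorithm is correct on all these instances at one fixed $\epsilon$, since an arbitrarily small mass can be placed far above $\mu^*$. Correctness can only hold for $\epsilon$ below a threshold that depends on the tails. We require the threshold to depend only on the range of the exponents and on the speed at which $\omega_Q$ vanishes.

\begin{definition}
A family $\QQ$ of quantile functions is \emph{regular} if its exponents lie in a compact subset of $(0,\infty)$ and $\sup_{Q\in\QQ}\omega_Q(v)\to0$ as $v\downarrow0$. An \emph{instance from $\QQ$} has any number of arms, arbitrary maxima, and all $Q_k\in\QQ$. An algorithm with inputs $K,\epsilon,\delta$ is \emph{tail-free} if for every regular $\QQ$ there is $\epsilon_0>0$ such that it is $(\epsilon,\delta)$-correct on all instances from $\QQ$, for all $\epsilon\le\epsilon_0$ and all $\delta$.
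\end{definition}
The algorithm is not told $\QQ$. Every finite family that satisfies Assumption \ref{as:rv} is regular, so each instance is covered. For a regular family there is $v_0\in(0,1/2]$ such that, for $Q\in\QQ$ and $0<u\le v\le v_0$,
\begin{equation}\label{eq:potter}
2^{\gamma/2}\le\frac{Q(v)}{Q(v/2)}\le2^{2\gamma},\qquad\qquad
\Big(\frac{v}{2u}\Big)^{\gamma/2}\le\frac{Q(v)}{Q(u)}\le\Big(\frac{2v}{u}\Big)^{2\gamma}.
\end{equation}
The first pair of inequalities follows from the definition, and the second by iterating the first.

\section{Lower Bounds}\label{sec:lower}
The first bound holds for every arm of every instance, and has no error term.

\begin{theorem}\label{thm:lower}
For every tail-free algorithm and every regular family $\QQ$ there are $\epsilon_0>0$ and $c>0$ such that, for all $\epsilon\le\epsilon_0$, all $\delta$, all instances from $\QQ$ and all $k\in K$,
\[
E[T_k]\ \ge\ \max\{\kappa(\beta_k),c\}\,\frac{\ln(1/\delta)}{G_k(D_k)} .
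\]
\end{theorem}

The algorithm has to rule out that arm $k$ extends a distance $D_k$ beyond its true maximum. Such an extension has mass about $G_k(D_k)$, and failing to see it is one source of evidence. A regularly varying extension must also change the distribution \emph{below} $\mu_k^*$, unless $\beta_k=1$. This second source of evidence accounts for $\kappa<1$. For $\beta_k\ge2$ it is unbounded when summed over all depths, but a tail-free algorithm can use only a bounded part of it. That is why $c$ is positive, although it depends on the algorithm.

The second bound shows that an unknown gap costs a double logarithm, even for pure power laws with a known exponent. It is an analogue of Farrell's theorem \cite{Farrell}; see also \cite{ARR}.

\begin{theorem}\label{thm:lil}
For $\beta<2$ and $\vartheta\in(0,1)$ there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, and let $J$ be an integer with $1\le J\le\beta\ln\frac1{2\epsilon}$. Suppose an algorithm is $(\epsilon,\delta)$-correct on all two-armed instances with $Q_k(u)=a_ku^{1/\beta}$, $a_k>0$. Then on one such instance, with $G_1(D_1)=1$ and $D_2\le2\epsilon e^{J/\beta}$,
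\[
E[T_2]\ \ge\ (1-\vartheta)\,\kappa(\beta)\,\frac{\ln(1/\delta)+\ln J}{G_2(D_2)} .
\]
\end{theorem}
Here $\ln J\ge\ln\ln(eD_2/\epsilon)-O_\beta(1)$. Both theorems are proved in Appendix A.

\section{Algorithm}\label{sec:alg}
As in Max-CB \cite{DS15}, we sample the arm with the largest upper confidence bound on its maximum. The bound is now computed from the configuration of the largest rewards of the arm.

\subsection{The Spacing Statistic}
Let $\varphi(z)=z-1-\ln z\ge0$. For $0=z_0<z_1<\dots<z_N$ define
\begin{equation}\label{eq:S}
S(z_1,\dots,z_N)=-\sum_{i=1}^N\ln\frac{N(z_i-z_{i-1})}{z_N}=\min_{a>0}\sum_{i=1}^N\varphi\big(a(z_i-z_{i-1})\big),
\end{equation}
and let $S=\infty$ if two of the $z_i$ coincide. This is the criterion of maximum spacing estimation \cite{CA,Ranneby}. It is scale invariant, and it can only increase when further coordinates are appended. In particular,
\begin{equation}\label{eq:S2}
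S(z_1,\dots,z_N)\ge S(z_1,z_2),\qquad\text{and}\qquad S(z_1,z_2)\to\infty\ \text{ as }\ z_1/z_2\to1 .
\end{equation}

Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the ordered rewards of an arm. The numbers $(\theta-X_{(i\ell)})^\beta$, $i\le N$, are nearly equally spaced when $\theta=\mu$ and $\ell$ is large. The next lemma, proved in Appendix B, says how far $\theta$ must move before $S$ detects it. Fix a precision $\eta\in(0,1/100]$ and put
\[
\tau=256/\eta^3,\qquad w(\beta)=\big(\tau(\kappa(\beta)+\eta)\big)^{1/\beta}\ge1 .
\]

\begin{lemma}\label{lem:design}
There is $N=N(\eta)\ge2$ such that $S\big(((i^{1/\beta}+t)^\beta)_{i\le N}\big)>\tau$ for all $\beta>0$ and all $t\ge w(\beta)$.
\end{lemma}

\subsection{Spacing Confidence Bound}
Algorithm \ref{alg:run} describes one \emph{run}. It estimates each exponent by Pickands' estimator \cite{Pickands}, and then examines each arm at sample sizes $n_1<n_2<\cdots$, which we call \emph{looks}. The statistic $W_r$ estimates the number of scales between the present resolution of the arm and $\epsilon$. It divides the error probability among the looks, without a union bound over all $\ln(1/\epsilon)$ scales. The constant $b=b(\eta)\ge0$ is fixed in the proof of Lemma \ref{lem:cover}.

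\begin{algorithm}[ht]
\caption{One run of the Spacing Confidence Bound (Spacing-CB) Algorithm}\label{alg:run}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\epsilon$, $\delta$, $\eta$ and $q\in(0,1/4]$. Define $m=\lceil\ln(2|K|/\delta)/q\rceil$, $n_1=\lceil m/q\rceil$,
\[
n_r=\lceil(1+\eta)^{r-1}n_1\rceil,\qquad \ell(j)=\left\lceil\frac{(1+\eta)(L+\ln j+b)}{\tau-2}\right\rceil .
\]
\STATE {\bfseries Initialization:} Draw $n_1$ rewards from each arm, and define its $\hb$ by
$1/\hb=\log_2\frac{X_{(2m)}-X_{(4m)}}{X_{(m)}-X_{(2m)}}$. If this is not a positive real number, set $\hb=1$.
\STATE For an arm with $n_r$ samples, compute\label{st:index}
\begin{align*}
W_r&=\max\big(\{1\}\cup\{j\le r:\ 4\hb\,(X_{(1)}-X_{(j)})\ge\epsilon e^{j/\hb}\}\big),\qquad \ell=\ell(W_r),\qquad Y_i=X_{(i\ell)},\\
B&=\sup\big(\{Y_1\}\cup\{\theta>Y_1:\ S(((\theta-Y_i)^{\hb})_{i\le N})\le\tau\}\big),\\
I&=B+(\eta/\hb)(B-Y_1).
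\end{align*}
Set $I=\infty$ if the required order statistics do not exist.
\STATE Let $k$ be an arm with the largest index $I_k$, and $V$ the largest reward in this run. If $I_k\le V+\epsilon$, stop. Otherwise sample arm $k$ up to its next look and go to step \ref{st:index}.
\end{algorithmic}
\end{algorithm}

A run can be slow with small probability. To control the expectation we interleave independent runs, following Chen and Li \cite{CL}. Run $i=0,1,\dots$ uses confidence $\delta_i=\delta2^{-i-1}$ and has share $\pi_i$, where $\pi_0=1-\eta$ and $\pi_i=\eta2^{-i}$ for $i\ge1$. The $t$-th sample of run $i$ has time stamp $t/\pi_i$, and samples are taken in order of their stamps. Spacing-CB stops when any run stops, and returns the largest reward seen.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1/100]$ and let $\QQ$ be regular. There are positive $q_0,\delta_0,C$, depending only on $\eta$ and $\QQ$, such that the following holds for all $q\le q_0$, all $\epsilon>0$ and all instances from $\QQ$. Spacing-CB is $(\epsilon,\delta)$-correct for every $\delta$. For $\delta\le\delta_0$,
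\begin{equation}\label{eq:main}
E[T]\ \le\ \sum_{k\in K}\big(\kappa(\beta_k)+21\eta\big)\,\frac{\ln(1/\delta)+\ln\ln(eD_k/\epsilon)}{G_k(D_k)}\ +\ \frac{4|K|}{q^2}\ln\frac{2|K|}{\delta},
\end{equation}
and for $\delta>\delta_0$ the same bound holds when multiplied by $C$. In particular, with $q=\min\{1/4,\,1/\ln(e+1/\epsilon)\}$ the algorithm is tail-free.
\end{theorem}

To compare the two bounds, put $H=\sum_k1/G_k(D_k)$ and $H_\kappa=\sum_k\kappa(\beta_k)/G_k(D_k)$. Theorem \ref{thm:lower} gives $E[T]\ge\max\{H_\kappa,cH\}L$.

\begin{corollary}\label{cor:sharp}
Fix $|K|$. Suppose that either the instance is fixed, or all arms have one fixed tail function and the gaps vary arbitrarily in $[0,1]$. Then tail-free Spacing-CB has $E[T]=O(HL)$ as $\epsilon\to0$, uniformly in $\delta$, and this order is optimal. As $\epsilon$ and $\delta$ tend to zero in any manner,
\[
E[T]\le\big(H_\kappa+(21\eta+o(1))H\big)\ln(1/\delta).
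\]
If all $\beta_k<2$, the limiting ratio to the lower bound is therefore arbitrarily close to $1$ for small $\eta$.
\end{corollary}
\begin{proof}
An optimal arm has $D_k=\epsilon$, so $H$ grows at least as a power of $1/\epsilon$. The last term in \eqref{eq:main} is $O(L\ln^2(1/\epsilon))=o(HL)$. It remains to see that the double logarithms contribute $O(H)$. For a fixed instance they vanish on optimal arms and contribute $O(\ln\ln(1/\epsilon))$ on the others. For a common tail, regular variation gives $G(D)/G(\epsilon)\ge c'(D/\epsilon)^{\beta/2}$ for $\epsilon\le D\le2$, so each contributes $O(1/G(\epsilon))$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We first show that $B$ covers the maximum at the looks where this matters. We then bound the time that an index needs to fall to a given level, and finally combine the arms and the runs.

Constants may depend on $\eta$ and $\QQ$ unless stated otherwise, and $q$ is small in terms of these. At a look with $n$ samples we have $X_{(j)}=\mu-Q(U_{(j)})$, where $U_{(1)}\le U_{(2)}\le\cdots$ are uniform order statistics. Binomial Chernoff bounds give, for $\lambda\ge2$ and $x\in(0,1]$,
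\begin{equation}\label{eq:chernoff}
P\Big(U_{(j)}\le\frac j{2n}\Big)\le e^{-j/6},\quad
P\Big(U_{(j)}>\frac{\lambda j}n\Big)\le e^{-\lambda j/8},\quad
P\Big(\Big|\frac{nU_{(j)}}j-1\Big|>x\Big)\le2e^{-x^2j/4}.
\end{equation}
Since $n_1\ge\ln(2/\delta)/q^2$ and $n_r$ grows geometrically,
\begin{equation}\label{eq:small}
\frac{r+\ell(r)}{n_r}\le\frac{r+\ell(r)}{\sqrt{n_rn_1}}\le Cq^2\qquad\text{for all }r.
\end{equation}
Thus all the required order statistics exist. The same bound justifies the uses of \eqref{eq:potter} and of $\omega_Q$ in the next two lemmas.

Call $\hb$ \emph{accurate} if $|\hb/\beta-1|\le\xi$. The constant $\xi\le1/4$ is small enough for the two continuity arguments below. Suppose that $n_1U_{(j)}/j$ is close to $1$ for $j=m,2m,4m$. Then $U_{(4m)}\le8q$, and the ratio that defines $\hb$ is close to $(4^\gamma-2^\gamma)/(2^\gamma-1)=2^\gamma$, uniformly over $\QQ$. By \eqref{eq:chernoff}, for some $c'>0$ and all small $q$,
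\begin{equation}\label{eq:pilot}
P(\hb\text{ is not accurate})\le6e^{-c'm}\le\delta/(2|K|).
\end{equation}
The two lemmas concern one arm in one run, with its index evaluated at every look of its infinite reward sequence.

\begin{lemma}\label{lem:cover}
The probability that $\hb$ is accurate and $B<\mu$ at some look with $n_r\le\ln(4/\delta)/G(\epsilon)$ is at most $\delta/4$.
\end{lemma}
\begin{proof}
\emph{One test.} For a fixed $\ell\le\ell(r)$, let $F_{r,\ell}$ be the event that, at look $r$,
\[
S(U_{(\ell)},U_{(2\ell)},\dots,U_{(N\ell)})>\tau-1\qquad\text{or}\qquad U_{(N\ell)}>8\tau N\ell/n_r .
\]
The $N$ spacings are proportional to i.i.d.\ Gamma$(\ell,1)$ variables $\Gamma_i$. By \eqref{eq:S}, $S\le\sum_i\varphi(\Gamma_i/\ell)$. Chernoff's bound gives $P(\ell\varphi(\Gamma_i/\ell)\ge t)\le2e^{-t}$, and hence $E\exp\big((1-1/\tau)\ell\varphi(\Gamma_i/\ell)\big)\le2\tau$. Markov's inequality and \eqref{eq:chernoff} now give $P(F_{r,\ell})\le2(2\tau)^Ne^{-(\tau-2)\ell}$. With $\alpha=\delta e^{-b}$ and $C_1=4(2\tau)^N$, we obtain
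\begin{equation}\label{eq:union}
P\Big(\bigcup_{\ell(j)\le\ell\le\ell(r)}F_{r,\ell}\Big)\le C_1(\alpha/j)^{1+\eta}.
\end{equation}

Outside $F_{r,\ell}$, the vector $(U_{(i\ell)}/U_{(N\ell)})_i$ lies in the compact set $\{z:z_N=1,\ S(z)\le\tau-1\}$, on which the spacings are bounded away from zero. Also $U_{(N\ell)}\le Cq^2$. For accurate $\hb$ and small $\xi,q$, the vector $((Q(U_{(i\ell)})/Q(U_{(N\ell)}))^{\hb})_i$ is uniformly close to it, so its statistic is at most $\tau$. Thus $\theta=\mu$ is accepted. For accurate $\hb$, therefore, $B<\mu$ at look $r$ implies $F_{r,\ell(W_r)}$.

\emph{A lower bound on $W_r$.} Put $p=G(\epsilon)$, $n=n_r$ and
\[
j_r=\max\Big\{1,\ \min\Big\{r,\ \Big\lfloor\tfrac13\ln\tfrac1{8np}\Big\rfloor\Big\}\Big\}.
\]
Let $j=j_r\ge2$. With probability at least $1-2e^{-j/6}$, both $U_{(1)}\le j/(4n)$ and $U_{(j)}>j/(2n)$. For accurate $\hb$, \eqref{eq:potter} and \eqref{eq:inv} then give
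\[
4\hb(X_{(1)}-X_{(j)})\ge3\beta(2^{\gamma/2}-1)\,Q\Big(\frac j{4n}\Big)\ge Q\Big(\frac1{2n}\Big)\ge(8np)^{-\gamma/2}Q(2p)\ge\epsilon e^{3j\gamma/2}\ge\epsilon e^{j/\hb}.
\]
So $P(\hb\text{ accurate},\,W_r<j_r)\le2e^{-j_r/6}$. This is trivially true when $j_r=1$.

\emph{Summation.} Split according to whether $W_r\ge j_r$. By \eqref{eq:union}, the probability that $\hb$ is accurate and $B<\mu$ at look $r$ is at most
\[
C_1(\alpha/j_r)^{1+\eta}+\min\{2e^{-j_r/6},\,C_1\alpha^{1+\eta}\}\le C_1\alpha^{1+\eta/2}\big(j_r^{-1-\eta}+e^{-\eta j_r/24}\big).
\]
The minimum was bounded by a geometric mean, with weight $\eta/(2+2\eta)$ on its first entry. Among the looks in the lemma, each value $j_r=j\ge2$ occurs $O(1/\eta)$ times. The value $1$ occurs $O((1+\ln\ln(4/\delta))/\eta)$ times. The implied constants are absolute. The total is at most $C_2(1+\ln\ln(4/\delta))(\delta e^{-b})^{1+\eta/2}$, where $C_2$ depends only on $\eta$. We choose $b=b(\eta)$ so that this is at most $\delta/4$ for all $\delta\le1/2$.
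\end{proof}

Fix $\zeta\in(0,1)$ such that $(1-\zeta)^{-\beta}\le e^\eta$ for all exponents of $\QQ$.

\begin{lemma}\label{lem:speed}
For $D\ge\epsilon$, let $\sigma$ be the sample size at the first look with $I\le\mu+(1-\zeta)D$. Put $L_D=L+\ln\ln(eD/\epsilon)$ and $n^*=\max\{n_1,\ e^{9\eta}(\kappa(\beta)+\eta)L_D/G(D)\}$. If $\delta$ is small in terms of $\eta$ and $\QQ$, then
\[
E\big[(\sigma-(1+2\eta)n^*)^+\,\mathbf 1\{\hb\text{ accurate}\}\big]\le\eta^4n^*.
\]
\end{lemma}
\begin{proof}
We work on the event that $\hb$ is accurate, and write $\kappa=\kappa(\beta)$ and $w=w(\beta)$. Let $j_0$ be a large constant. Afterwards take $\delta$ small, so that in particular $\ell(1)\ge j_0$ and $\eta L>2$. Let $r^*$ be the first look with $n_r\ge n^*$. Then $n_{r^*}\le(1+2\eta)n^*$. For $r\ge r^*$ put $n=n_r$, $\lambda=2\sqrt{n/n^*}$ and
\[
A_r=\{U_{(j)}\le\lambda j/n\ \text{ for all }j_0\le j\le n\}.
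\]
By \eqref{eq:chernoff}, $P(A_r^c)\le5e^{-\lambda j_0/8}$.

\emph{The block size.} We have $\lambda/n\le2/n^*<G(D)$. On $A_r$, for $j_0\le j\le r$,
\[
X_{(1)}-X_{(j)}\le Q(\lambda j/n)\le(2j)^{2\gamma}Q(\lambda/n)<(2j)^{2\gamma}D .
\]
If $j_0$ is large, then $4\hb(2j)^{2\gamma}D<\epsilon e^{j/\hb}$ for all $j>j_0\ln(eD/\epsilon)$. Hence $W_r\le j_0\ln(eD/\epsilon)$. For small $\delta$ it follows that $\ell=\ell(W_r)\le(1+2\eta)L_D/\tau$, and so
\begin{equation}\label{eq:block}
\ell\le\tau(\kappa+\eta)\,\ell\le e^{-7\eta}\,n^*G(D)\qquad\text{on }A_r .
\end{equation}

\emph{The look $r^*$.} Lemma \ref{lem:design} is stable, uniformly over the exponents of $\QQ$: if $\xi$ and $\max_i|y_i-i^\gamma|$ are small, then $S(((y_i+t)^{\hb})_i)>\tau$ for all $t\ge w$. For large $t$ this follows from \eqref{eq:S2}, and for the remaining compact set of pairs $(\beta,t)$ it follows by continuity.

Let $A\subset A_{r^*}$ be the event that $|nU_{(j)}/j-1|\le x$ for all $j_0\le j\le n$ at look $r^*$, where $x$ is a small constant that does not depend on $j_0$. Put $s=Q(\ell/n)$. On $A$, the numbers $y_i=(\mu-Y_i)/s$ are close to $i^\gamma$. Hence $B\le\mu+ws$ and $\mu-Y_1\le2s$, which gives
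\[
I-\mu\le ws+(\eta/\hb)(w+2)s\le e^{4\eta\gamma}ws .
\]
By the choice of $\zeta$, the regularity of $\QQ$, \eqref{eq:block} and \eqref{eq:inv}, in this order,
\[
\frac{I-\mu}{1-\zeta}\le\big(e^{5\eta}\tau(\kappa+\eta)\big)^\gamma Q(\ell/n)\le Q\big(e^{6\eta}\tau(\kappa+\eta)\ell/n\big)<D .
\]
Thus $\sigma\le n_{r^*}$ on $A$.

\emph{Later looks.} By \eqref{eq:S2}, every accepted $\theta$ satisfies $\theta-Y_1\le C(Y_1-Y_N)$. Hence $I-\mu\le C'Q(U_{(N\ell)})$ always. On $A_r$, \eqref{eq:potter} gives $(I-\mu)/(1-\zeta)\le Q(C''\lambda\ell/n)$, and \eqref{eq:block} gives $\lambda\ell/n\le2G(D)\sqrt{n^*/n}$. So $\sigma\le n_r$ on $A_r$ whenever $n_r>C_3n^*$, for a constant $C_3\ge1$ that does not depend on $j_0$.

The expectation in the lemma is at most
\[
\sum_{r\ge r^*}(n_{r+1}-n_r)\,P(\sigma>n_r,\ \hb\text{ accurate})\le2C_3n^*\sum_{j\ge j_0}2e^{-x^2j/4}+\sum_{r:\,n_r>C_3n^*}5n_re^{-j_0\sqrt{n_r/n^*}/4}.
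\]
This is at most $\eta^4n^*$ when $j_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let arm $1$ be optimal and put $p=G_1(\epsilon)$.

\emph{Error probability of a run.} At its first look with $n_r>\ln(4/\delta)/p$, arm $1$ has a reward above $\mu^*-\epsilon$, except with probability $\delta/4$. At all earlier looks $I_1>B_1\ge\mu^*$, except with probability $3\delta/4$, by \eqref{eq:pilot} and Lemma \ref{lem:cover}. A run stops only when $V\ge I_1-\epsilon$. So it stops with $V\le\mu^*-\epsilon$ with probability at most $\delta$.

\emph{The optimal arm.} Let $\delta$ be small. We claim that, outside an event of probability $\eta^3+\delta$, all estimates $\hb$ are accurate and at every look of arm $1$
\begin{equation}\label{eq:lead}
\max\{X_{(1)}+\epsilon,\ I_1\}>\mu^*+(1-\zeta)\epsilon .
\end{equation}
By \eqref{eq:inv}, $Q_1(v_0p/2)<\epsilon$. So by \eqref{eq:potter} there is a constant $c_1>0$ with $Q_1(c_1p)<\zeta\epsilon$. Choose a constant $\Lambda\ge1$ with $e^{-c_1\Lambda}\le\eta^3/2$, and put $n^\circ=\lceil\Lambda/p\rceil$. Except with probability $\eta^3/2$, one of the first $n^\circ$ rewards exceeds $\mu^*-\zeta\epsilon$. This proves \eqref{eq:lead} for $n_r\ge n^\circ$.

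Suppose there are looks with $n_r<n^\circ$. Then $p<\Lambda/n_1$, which is small because $\delta$ is small. Since $\Lambda\le\ln(4/\delta)$, Lemma \ref{lem:cover} gives $B_1\ge\mu^*$ at these looks, outside its exceptional event. Since $Q_1(2p)\ge\epsilon$, \eqref{eq:potter} gives a constant $C_4$ with $Q_1(C_4p)\ge2\beta_1\epsilon/\eta$. The number of the first $n^\circ$ uniform variables below $C_4p$ has mean at most $2C_4\Lambda$. For small $\delta$ it is less than $\ell(1)$, except with probability $\eta^3/2$. In that case $U_{(\ell)}\ge C_4p$ at all these looks, and $I_1\ge\mu^*+(\eta/\hb)Q_1(U_{(\ell)})\ge\mu^*+\epsilon$. This proves the claim.

\emph{Length of a run.} Arm $k$ is advanced only if $I_k\ge\max\{V+\epsilon,I_1\}$. Under \eqref{eq:lead} this forces $I_k>\mu_k^*+(1-\zeta)D_k$. So arm $k$ receives at most $\sigma_k$ samples, where $\sigma_k$ and $n_k^*$ are those of Lemma \ref{lem:speed} with $D=D_k$. Apply Markov's inequality to the sum over $k$ of the excesses in that lemma. Outside a further event of probability $\eta^3$, we get $\sum_k\sigma_k\le(1+3\eta)\sum_kn_k^*$. Thus there is $\delta_0\le e^{-1/\eta}$ such that, for $\delta\le\delta_0$, a run stops with probability at least $1-\eta^2$ within
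\[
t(\delta)=e^{12\eta}\sum_k\big(\kappa(\beta_k)+\eta\big)\frac{L_{D_k}}{G_k(D_k)}+\frac{3|K|}{q^2}\ln\frac{2|K|}\delta
\]
samples.

\emph{Interleaving.} The shares sum to one. So if run $i$ stops within $t$ of its own samples, then $T\le t/\pi_i$. For $\delta\le\delta_0$ we have $t(\delta2^{-i-1})\le(1+(i+1)\eta)t(\delta)$. Since the runs are independent,
\[
E[T]\le\sum_{i\ge0}\eta^{2i}\,\frac{t(\delta2^{-i-1})}{\pi_i}\le e^{6\eta}t(\delta).
\]
As $e^{18\eta}(\kappa+\eta)\le\kappa+21\eta$, this is \eqref{eq:main}. For general $\delta$, use only the runs $i\ge i_0=\lceil\log_2(1/\delta_0)\rceil$, with weights $\eta^{2(i-i_0)}$ and the bound $t(\delta2^{-i-1})\le(i+2)t(\delta)$. This gives $E[T]\le Ct(\delta)$. In particular $T<\infty$ almost surely. The error probability is at most $\sum_i\delta2^{-i-1}=\delta$.
\end{proof}

\section{Comparison with the Known-Bound and Unified-Arm Models}\label{sec:comp}
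\subsection{A Known Tail Bound}
Suppose the arms also satisfy $G_k(x)\ge Ax^\beta$ for $x\le x_0$, as in \cite{DS15}. Then $G_k(D_k)\ge A\min\{x_0,D_k\}^\beta$. The main term of \eqref{eq:main} is thus at most of the order of the Max-CB bound, with $\ln(|K|/\epsilon)$ replaced by $\ln\ln(eD_k/\epsilon)$. It is much smaller when the tail bound is conservative. This does not contradict the lower bound of \cite{DS15}, which concerns algorithms that are correct on all tails above the bound, including irregular ones.

One might hope to keep the one-sided assumption and simply declare its constants unknown. The following proposition, proved in Appendix C, shows that adaptation is then impossible, even if correctness is required only for small $\epsilon$ on each fixed instance.

\begin{proposition}\label{prop:imp}
Let $|K|=1$ and $0<\beta<\beta'$, and fix $\delta$. Suppose an algorithm has $E[T]=o(\epsilon^{-\beta'})$ on every distribution that satisfies Assumption \ref{as:rv} with exponent $\beta$. Then there are $A>0$ and a distribution with $G(x)\ge Ax^{\beta'}$ near $0$, on which its error probability tends to $1$ along a sequence $\epsilon\to0$.
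\end{proposition}

\subsection{The Unified Arm}
In \cite{DS15}, choosing an arm uniformly at each step sometimes had a better guarantee than Max-CB. For such a rule $E[T_k]=E[T]/|K|$, by Wald's identity. If it is tail-free, Theorem \ref{thm:lower} gives
\[
E[T]\ge|K|\max_{k}\frac{\max\{\kappa(\beta_k),c\}}{G_k(D_k)}\,\ln(1/\delta)\ \ge\ H_\kappa\ln(1/\delta).
\]
In the setting of Corollary \ref{cor:sharp} it therefore cannot improve on the constant that Spacing-CB approaches. On a fixed instance with one optimal arm, of exponent below $2$, it loses a factor $|K|$.

\subsection{Examples}
\begin{example}
Let the arms be uniform on unit intervals, with one optimal arm. An agent who is sure only that $G_k(x)\ge x^3$ must take at least $\epsilon^{-3}\ln(1/\delta)$ samples with Max-CB. As $\epsilon,\delta\to0$, Spacing-CB takes at most $(1+21\eta+o(1))\,\epsilon^{-1}\ln(1/\delta)$ in expectation.
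\end{example}
\begin{example}
Let an arm evaluate a smooth function at a uniform point of $[0,1]^d$. If the maximizer is unique, interior and nondegenerate, then $\beta=d/2$. The optimal constant is $2/\pi$, $1$ and $2/\pi$ for $d=1,2,3$. For $d\ge4$ the search can be stopped after an arbitrarily small fraction of the usual budget $\ln(1/\delta)/G(\epsilon)$. The algorithm is told neither the dimension nor the curvature.
\end{example}

\section{Conclusion}\label{sec:conc}
The PAC Max $K$-Armed Bandit problem can be solved without a tail bound throughout the Weibull domain. The cost is set by the true tails, and the optimal leading constant is given by \eqref{eq:kappa}.

Two limitations remain. The accuracy below which correctness holds depends on the unknown tails, as it must. Also, $N$, $q_0$ and $\delta_0$ come from compactness arguments, and we make no claim that their values are practical. It would be useful to find explicit values under a second-order condition, and to determine the optimal constant at a fixed $\delta$, where we have identified only the order.

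\section*{Appendix A}
We use the standard change of measure inequality (see \cite[Lemma 1]{KCG}), which follows from the chain rule and data processing. Let two instances differ only in arm $k$, with laws $F\ll F'$. For every event $\mathcal E$ determined at termination,
\begin{equation}\label{eq:com}
E[T_k]\,\KL(F\|F')\ge\mathrm{kl}\big(P(\mathcal E),P'(\mathcal E)\big).
\end{equation}
The binary divergence satisfies $\mathrm{kl}(1,y)=\ln(1/y)$ and $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$.

For $p>0$ put
\[
h(u)=(u^\gamma+p^\gamma)^\beta,\qquad g_\beta(v)=\varphi\big((1+v^{-\gamma})^{\beta-1}\big).
\]
Then $h'(u)=(1+(p/u)^\gamma)^{\beta-1}$, so $\varphi(h'(u))=g_\beta(u/p)$. The function $g_\beta$ is nonincreasing, because $h'$ tends monotonically to $1$.

\begin{lemma}\label{lem:int}
$c_\beta:=1+\int_0^\infty g_\beta(v)\,dv$ equals $1/\kappa(\beta)$, with $1/0=\infty$.
\end{lemma}
\begin{proof}
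For $\beta\ge2$, $g_\beta(v)\sim\frac12(\beta-1)^2v^{-2/\beta}$ is not integrable. For $\beta<2$, substitute $v=x^\beta$ and integrate the logarithm by parts:
\[
1+\int_0^{y^\beta}g_\beta=(1+y)^\beta-y^\beta-(\beta-1)y^\beta\ln(1+1/y)-(\beta-1)\int_0^y\frac{x^{\beta-1}}{1+x}\,dx .
\]
The terms before the last integral sum to $y^{\beta-1}+O(y^{\beta-2})$. Recall that $\int_0^\infty x^{s-1}(1+x)^{-1}dx=\pi/\sin(\pi s)$ for $0<s<1$. This settles $\beta<1$, and $\beta=1$ is immediate. For $1<\beta<2$, write $y^{\beta-1}=(\beta-1)\int_0^yx^{\beta-2}dx$. The limit is $(\beta-1)\int_0^\infty x^{\beta-2}(1+x)^{-1}dx=1/\kappa(\beta)$.
\end{proof}

We now extend an arm $(\mu,Q)$ by a distance $D>0$. Let $p=G(D)$ and $M\in[1,\infty]$. On $[0,1]$ define $h_M(u)=h(u)$ for $u\le Mp$, and $h_M(u)=h(Mp)+u-Mp$ otherwise. This function increases from $p$ to $\bar h:=h_M(1)\le2^\beta+1$. Put
\[
R(z)=\begin{cases}D\,(z/p)^\gamma,&0<z\le p,\\ D+Q(h_M^{-1}(z)),&p<z<\bar h.\end{cases}
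\]
The \emph{extended arm} has maximum $\mu+D$ and quantile function $\tilde Q(v)=R(\bar hv)$. Near $0$ this is an exact power law with the same exponent as $Q$.

\begin{lemma}\label{lem:ext}
(a) The laws $F$ of the arm and $F'$ of its extension satisfy $\KL(F\|F')\le p\,(1+\int_0^Mg_\beta)$.

(b) Let $\QQ$ be regular. The extensions of its members with $M=\infty$ and arbitrary $D$ form a regular family. So does any sequence of extensions of its members with $M_i\to\infty$.
\end{lemma}
\begin{proof}
(a) The original reward is $\mu+D-R(h_M(U))$. The extended reward is $\mu+D-R(\bar hU)$. By data processing and $\ln\bar h\le\bar h-1$,
\[
\KL(F\|F')\le\int_0^1\ln\frac{\bar h}{h_M'(u)}\,du\le\bar h-1-\int_0^1\ln h_M'=p+\int_0^1\varphi(h_M')\le p\Big(1+\int_0^Mg_\beta\Big).
\]
(b) Here $o(1)$ refers to $z\to0$ and $M\to\infty$, uniformly in $Q\in\QQ$ and $D$. It suffices to show that $R(y)/R(z)=(y/z)^\gamma+o(1)$ uniformly in $y\le z$, since any finite set of extensions is regular. For $z\le p$ the identity is exact.

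Let $z>p$. By \eqref{eq:inv}, $|D/Q(z)-(p/z)^\gamma|\le\omega_Q(z)$. For $y\le p$ this gives $R(y)/Q(z)=(y/z)^\gamma+o(1)$. For $p<y\le z$ write $y=h_M(u)$, so that $u\le y$. Either $h(u)=y$, or $u>Mp$ and both $h(u)$ and $y$ lie in $[u,(1+M^{-\gamma})^\beta u]$. Hence
\[
\frac{R(y)}{Q(z)}=\frac{D+Q(u)}{Q(z)}=\frac{p^\gamma+u^\gamma}{z^\gamma}+o(1)=\Big(\frac{h(u)}z\Big)^\gamma+o(1)=\Big(\frac yz\Big)^\gamma+o(1).
\]
Dividing by the case $y=z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replace arm $k$ by an extension with $D=D_k$. Its maximum becomes $\mu^*+\epsilon$. Suppose the algorithm is correct on both instances. The event $\{V\le\mu^*\}$ has probability $1$ on the first and at most $\delta$ on the second. By \eqref{eq:com} and Lemma \ref{lem:ext}(a),
\begin{equation}\label{eq:lb}
E[T_k]\,G_k(D_k)\Big(1+\int_0^Mg_{\beta_k}\Big)\ge L .
\end{equation}
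By Lemma \ref{lem:ext}(b), $\QQ$ together with its extensions with $M=\infty$ is regular. So for small $\epsilon$, \eqref{eq:lb} holds with $M=\infty$ for all arms with $\beta_k<2$. Lemma \ref{lem:int} gives the constant $\kappa(\beta_k)$.

Suppose that no pair $c,\epsilon_0$ gives the other constant. Then there are instances from $\QQ$, arms $k_i$, accuracies $\epsilon_i\to0$ and confidence levels along which $E[T_{k_i}]G_{k_i}(D_{k_i})/L\to0$. For each finite $M$, $\int_0^Mg_\beta$ is bounded over the exponents of $\QQ$. We can therefore choose $M_i\to\infty$ so slowly that \eqref{eq:lb} fails for all large $i$. But $\QQ$ together with this sequence of extensions is regular. So the algorithm is correct on both instances for large $i$, and \eqref{eq:lb} holds. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lil}]
Let arm $1$ have rewards $-\epsilon U^\gamma$. For $1\le j\le J$ put $x_j=2\epsilon e^{j\gamma}\le1$ and $d_j=x_j/(1+x_j)\in[\epsilon,x_j]$. In instance $j$, arm $2$ has rewards $\epsilon-d_j-(1-d_j)U^\gamma$. Then $D_2=d_j$ and $p_j:=G_2(d_j)=(2\epsilon)^\beta e^j$.

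For the extension with $D=d_j$ and $M=\infty$ we have $R(z)=(1-d_j)z^\gamma$ and $\bar h=(1-d_j)^{-\beta}$. Its rewards are $\epsilon-U^\gamma$ for every $j$. Let $P'$ denote this common alternative. Then $P'(V\le0)\le\delta$ and $P_j(V\le0)=1$, and the divergence per sample of arm $2$ is at most $c_\beta p_j$.

Put $\Lambda=L+\ln J$, and suppose that $c_\beta p_jE_j[T_2]<(1-\vartheta)\Lambda$ for all $j$. Define
\[
\mathcal E_j=\{V\le0,\ \ 1<p_jT_2\le\Lambda^2\}.
\]
Markov's inequality gives $P_j(p_jT_2>\Lambda^2)\le1/\Lambda$. Apply \eqref{eq:com} to the algorithm halted just before its number of samples from arm $2$ would exceed $1/p_j$, and to the event that it has already stopped with $V\le0$. This gives $P_j(p_jT_2\le1)\le(c_\beta+\ln2)/L$. So $P_j(\mathcal E_j)\to1$ uniformly as $\delta\to0$.

Each outcome belongs to at most $1+2\ln\Lambda$ of the events $\mathcal E_j$. Hence $P'(\mathcal E_j)\le\delta(1+2\ln\Lambda)/J$ for some $j$. For that $j$, \eqref{eq:com} gives
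\[
c_\beta p_jE_j[T_2]\ge P_j(\mathcal E_j)\big(\Lambda-\ln(1+2\ln\Lambda)\big)-\ln2=(1-o(1))\Lambda,
\]
which is a contradiction for small $\delta$.
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Lemma \ref{lem:design}]
Denote the statistic by $S_N(\beta,t)$. It is continuous in $(\beta,t)$ and nondecreasing in $N$. With $p=t^\beta\ge\tau(\kappa(\beta)+\eta)\ge256/\eta^2$, its arguments are $z_i=h(i)$.

\emph{The limit in $N$.} The minimizer in \eqref{eq:S} is $a=N/h(N)$, which tends to $1$. Fatou's lemma, the mean value theorem and the monotonicity of $g_\beta$ give
\[
\lim_NS_N\ge\varphi(h(1))+\sum_{i\ge2}\varphi\big(h(i)-h(i-1)\big)\ge\varphi(p)+p\int_{2/p}^\infty g_\beta .
\]
For $\beta\ge2$ this is infinite. For $\beta<2$ we claim that $\int_0^xg_\beta\le4c_\beta\sqrt x$ when $x\le1$.
\begin{itemize}
\item If $1\le\beta<2$, then $g_\beta(v)\le(1+v^{-\gamma})^{\beta-1}$. The integral is at most $(1+x^\gamma)^\beta-1\le3\sqrt x$, and $c_\beta\ge1$.
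\item If $\beta<1$, then $g_\beta(v)\le\ln(1+v^{-\gamma})\le\gamma(1+\ln(1/v))$ for $v\le1$. The integral is at most $\gamma x(2+\ln(1/x))\le2\gamma\sqrt x$, and $c_\beta\ge\max\{1,\gamma-1\}\ge\gamma/2$.
\end{itemize}
Since $\varphi(p)\ge p-2\sqrt p$, Lemma \ref{lem:int} yields
\begin{equation}\label{eq:limit}
\lim_NS_N\ge p\,c_\beta\big(1-8/\sqrt p\big)\ge\tau(1+\eta)(1-\eta/2)>\tau .
\end{equation}

\emph{Uniformity.} The AM--GM inequality, applied to each half of the spacings, gives
\[
S_{2i}\ge-i\ln\big(4\rho_i(1-\rho_i)\big),\qquad\rho_i=\Big(\frac{i^\gamma+t}{(2i)^\gamma+t}\Big)^\beta ,
\]
and $\rho_i$ increases with $t$. Fix $i$ with $i\ln(9/8)>\tau$. At $t=1$ we have $\rho_i\to2^{-1/2}>2/3$ as $\beta\to\infty$. So $S_{2i}>\tau$ for all $t\ge1$ and all $\beta$ above some $\beta_+$. Next, $t\ge w(\beta)\ge2^\gamma$ implies $\rho_1\ge2^{-\beta}$. So $S_2>\tau$ for all $\beta$ below some $\beta_->0$. For $\beta\in[\beta_-,\beta_+]$, \eqref{eq:S2} gives $S_2>\tau$ for all $t$ above some $t_+$.

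The remaining set $\{\beta_-\le\beta\le\beta_+,\ w(\beta)\le t\le t_+\}$ is compact. By \eqref{eq:limit} it is covered by the increasing open sets $\{S_N>\tau\}$, and hence by one of them.
\end{proof}

\section*{Appendix C}
\begin{proof}[Proof of Proposition \ref{prop:imp}]
Let $\gamma=1/\beta$, and let $F_0$ be the law of $-U^\gamma$, with maximum $\mu_0=0$. Given $F_i$, with exponent $\beta$ and maximum $\mu_i$, choose $\epsilon_i>0$ and put $a_i=\epsilon_i^{\beta'}$. By hypothesis we can take $\epsilon_i$ so small that $a_iE_{F_i}[T]\le2^{-i}$ at accuracy $\epsilon_i$. We also require $a_0\le1/4$, $a_i\le a_{i-1}/2$ and $\epsilon_i\le\epsilon_{i-1}/2$. Put $\mu_{i+1}=\mu_i+\epsilon_i$, let $\nu_i$ be the law of $\mu_{i+1}-\epsilon_iU^\gamma$, and set $F_{i+1}=(1-a_i)F_i+a_i\nu_i$. This law again has exponent $\beta$.

The laws $F_i$ converge in total variation to a law $F$ with maximum $\mu^*=\sum_i\epsilon_i$. The distance from $F_i$ to $F$ is at most $2a_i$. Couple the executions under $F_i$ and $F$ at accuracy $\epsilon_i$, one sample at a time. They differ with probability at most $2a_iE_{F_i}[T]\le2^{1-i}$. Otherwise $V\le\mu_i\le\mu^*-\epsilon_i$. So the error probability under $F$ tends to $1$.

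It remains to bound the tail of $F$. The component $\nu_i$ has weight at least $a_i/2$ in $F$. Any $x\in(0,\mu^*]$ can be written as $x=y+\sum_{j>i}\epsilon_j$ with $y\in(0,\epsilon_i]$, and then $x\le y+2\epsilon_{i+1}$. Therefore
\[
G(x)\ge\tfrac12\big(a_i(y/\epsilon_i)^\beta+a_{i+1}\big)\ge\tfrac12\big(y^{\beta'}+\epsilon_{i+1}^{\beta'}\big)\ge\tfrac12(x/3)^{\beta'}.\qedhere
\]
\end{proof}
\end{document}
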